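\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathbb D}
\newcommand{\LL}{\mathbb L}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\newcommand{\fA}{\mathfrak A}
\newcommand{\calL}{\mathcal L}
\newcommand{\calW}{\mathcal W}
\newcommand{\calK}{\mathcal K}
\newcommand{\calR}{\mathcal R}
\newcommand{\calE}{\mathcal E}
\newcommand{\M}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
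\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title[Uniform stability and the distribution of the delay]{Uniform stability of positive boundary delay equations and the distribution of the delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine the distributions of the delay for which the spectral criterion for positive boundary delay equations decides uniform exponential stability. Let the histories be $p$-integrable and let the boundary space be an infinite-dimensional $L^q$-space, where $1\le p,q<\infty$ and $p\ne q$. For $p>1$, the criterion is valid for all uniformly exponentially stable positive regular open-loop systems if and only if convolution with the distribution expands small sets. For $p=1$, it is valid if and only if the singular parts of the convolution powers of the distribution decay faster than every exponential. The same classification holds on each infinite-dimensional superreflexive Banach lattice, for all $p$ with at most one exception, and the second condition characterizes validity on all Banach lattices at once. We also prove that a positive delay operator with a Bochner integrable density cannot destabilize a uniformly exponentially stable positive feedback loop of the same total gain. As an application, we show that one of bounded variation can do so: for a transport equation in $L^p(0,1;\ell^q)$ with $p\ne q$, this happens with arbitrarily small delays.
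\end{abstract}

\maketitle

\section{Introduction}

A delay in a feedback loop may destroy stability, and in the boundary control of partial differential equations an arbitrarily small delay can suffice \cite{Datko,DLP}. Positive systems are the classical exception. For them, the sign of the spectral bound does not depend on the delay; see \cite{KN}, \cite[Sect.~B-IV.3]{Nagel}, and the discussion of a single internal delay in \cite[Sect.~4]{Batkai}.

El Gantouh and Liu \cite{EL} extended this principle to \emph{boundary delay equations}. Here an unbounded output, with values in a Banach lattice $V$, is fed back to the boundary through an operator-valued measure $\eta$ of bounded variation. They proved that the spectral bound is negative if and only if
\begin{equation}\label{test}
s(A)<0\quad\text{and}\quad r(\HH(0))<1,
\end{equation}
where $A$ is the open-loop generator and $\HH(0)$ is the static gain of the loop. In general this controls only classical solutions, because the growth bound of a positive semigroup can exceed its spectral bound \cite{GVW}. Uniform exponential stability is deduced in \cite[Cor.~4.2]{EL} from Weis's theorem \cite{Weis} when the state, boundary and history spaces are Lebesgue spaces with the same exponent. The later papers \cite{EM,EZZL} obtain equality of the two bounds from a lower resolvent estimate on the positive cone. Weis's theorem itself has been extended to eventually positive semigroups \cite{Vogt,Arnold} and to noncommutative $L^p$-spaces \cite{CLR}. In all these results the hypothesis concerns the spaces or the generator. Condition \eqref{test} involves only the total mass of $\eta$, which suggests that it does not matter how this mass is distributed in time.

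In this work, we show that it does matter, and we identify the relevant properties. Call a finite positive measure $\mu$ on a bounded interval \emph{expanding} if $\|\mu*\one_Z\|_2^2=o(|Z|)$ as the Lebesgue measure $|Z|$ tends to zero. Call it \emph{radical} if the mass of the singular part of $\mu^{*n}$ decays faster than every exponential. Let the open-loop system be positive, $L^p$-well-posed and regular, as in \cite{EL}, with $1\le p<\infty$, and let $\eta$ be positive. Our contributions are the following.
\begin{enumerate}
\item We characterize the measures $\mu$ such that \eqref{test} implies uniform exponential stability whenever $\omega_0(A)<0$ and $\eta$ has a Bochner density with respect to $\mu$ (Theorem~\ref{classification}). For an infinite-dimensional $V=L^q$ with $1\le q<\infty$ and $q\ne p$, they are the expanding measures if $p>1$ and the radical measures if $p=1$. The same holds on every infinite-dimensional superreflexive Banach lattice, except for at most one value of $p$. The measures that work on all Banach lattices are the radical ones.
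\item We give a necessary and sufficient condition for uniform exponential stability when $\eta$ is the sum of such a measure and countably many discrete delays (Theorems~\ref{growth} and~\ref{independence}). The state space is an arbitrary Banach lattice, and the condition does not involve the values of the delays.
\item We prove that a uniformly exponentially stable delay-free loop stays so when its gain is spread over time by a measure with a Bochner density (Theorem~\ref{independence}). For measures that are merely of bounded variation this is false, even for arbitrarily small delays. It fails on every infinite-dimensional Banach lattice with order continuous norm, except for at most one value of $p$ (Theorem~\ref{small}).
\end{enumerate}
For example, a delay distributed according to the Cantor function is covered on every superreflexive lattice when $p>1$. It is not covered on $\ell^2$ when $p=1$.

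For absolutely continuous measures, Theorem~\ref{growth} is in the spirit of Henry's work on neutral equations \cite{Henry} and of the perturbation theory of the critical spectrum \cite{BNP}. That singular measures can create hidden spectrum goes back to Wiener and Pitt \cite{WP}, and our radical measures are the positive elements of the radical of $L^1$ in the measure algebra \cite{GM}. The expansion property is a form of the uniform integrability of operators studied by Wu \cite{Wu}; we borrow its name from small-set expansion in graphs \cite{RS}. Expanding measures need not have any Fourier decay, so we work with order estimates in the time domain. One of these estimates is a local form of the convolution inequality of Weis \cite{Weis2}; see also \cite{MS}.

The paper is arranged as follows. Section~\ref{S2} fixes the notation and states the problem. Section~\ref{S3} contains estimates for positive shift-invariant operators. The stability theorems and their converses are proved in Section~\ref{S4}, and they are applied to hyperbolic systems in Section~\ref{S5}. Appendix~\ref{App} contains a lemma on positive feedback.

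\section{Notation and Problem Statement}\label{S2}

\subsection{Notation and Terminology}
Banach lattices are real, and are complexified when spectra are considered. We write $\calL_+(V)$ for the positive operators on $V$, and $r(\cdot)$, $s(\cdot)$, $\omega_0(\cdot)$ for the spectral radius, the spectral bound and the growth bound. Recall that the spectral radius is upper semicontinuous. On positive operators it is monotone and belongs to the spectrum. See \cite{AB,LT} for Banach lattices.

Throughout, $1\le p<\infty$ and $\mathscr U:=L^p(\R_+;V)$. Functions on $\R_+$ are extended by zero, and $S_\tau$ is the right shift by $\tau\ge0$. We put $I_k:=[k,k+1)$ for $k\in\Z$. The function $\M f$ is constant on each $I_k$, with value $\int_{I_k}f$.

We call $q\in[1,\infty]$ a \emph{Krivine exponent} of $V$ if, for every sequence $(m_n)$ in $\N$, there are pairwise disjoint vectors $v_{n,i}\in V_+$ ($n\in\N$, $i\le m_n$) with
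\begin{equation}\label{krivine}
\|a\|_q\le\Big\|\sum_{i}a_iv_{n,i}\Big\|\le2\|a\|_q,\qquad n\in\N,\ a\in\R^{m_n}.
\end{equation}
An infinite-dimensional $L^q$-space has Krivine exponent $q$. Krivine's theorem \cite{Krivine} states that for every basic sequence there is $q\in[1,\infty]$ such that, for every $m$, some $m$ successive blocks are $2$-equivalent to the unit vector basis of $\ell^q_m$. Apply it to a disjoint sequence, discard initial blocks, and take absolute values. This shows that every infinite-dimensional Banach lattice has a Krivine exponent.

\subsection{Delay Measures}
A \emph{distribution} is a finite positive Borel measure $\mu$ on some interval $(0,h]$. Its mass is $\|\mu\|$, and $\mu_s$ is its singular part with respect to Lebesgue measure. The sequence $\|(\mu^{*n})_s\|$ is submultiplicative.

\begin{definition}
A distribution $\mu$ is \emph{expanding} if
\[
\chi_\mu(\vartheta):=\sup_{0<|Z|\le\vartheta}\frac{\|\mu*\one_Z\|_2^2}{|Z|}\longrightarrow0\qquad(\vartheta\downarrow0),
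\]
where $Z$ runs through the Borel subsets of $\R$. It is \emph{radical} if
\[
\varrho(\mu):=\lim_{n\to\infty}\|(\mu^{*n})_s\|^{1/n}=\inf_{n\ge1}\|(\mu^{*n})_s\|^{1/n}=0.
\]
\end{definition}

\begin{remark}\label{examples}
(a) Absolutely continuous distributions are radical. The Fourier transform of a radical distribution vanishes at infinity, by the Riemann--Lebesgue lemma applied to its powers. Every distribution with the latter property is expanding, by Plancherel's theorem.

(b) The Cantor--Lebesgue measure is not radical, since its Fourier transform does not vanish at infinity. Convolution with it maps $L^a$ into $L^2$ for some $a<2$ \cite{Oberlin,Christ}, so it is expanding.

(c) An expanding distribution has no atoms, but the converse is false. Let $\mu$ be the law of $\sum_{k\ge1}\xi_k2^{-k!}$ with independent fair bits $\xi_k$. Let $Z_k$ consist of the points of $[0,1]$ within $4\cdot2^{-(k+1)!}$ of $2^{-k!}\Z$. For large $k$, the function $\mu*\one_{Z_k}$ is carried by a set of measure $3|Z_k|$. Hence $\|\mu*\one_{Z_k}\|_2^2\ge|Z_k|/3$.

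(d) If $\mu$ is expanding and $\mu'\ll\mu$, then $\mu'$ is expanding. Indeed, $\mu'$ is dominated by a multiple of $\mu$ plus a measure of arbitrarily small mass.
\end{remark}

A \emph{delay measure} is a countably additive Borel measure $\eta$ on $(0,h]$ with values in $\calL_+(V)$ and with finite variation $|\eta|$. This is the Stieltjes measure used in \cite{EL}, written in the variable $\tau=-\theta$. We set
\[
\hat\eta(\la):=\int e^{-\la\tau}\eta(d\tau),\qquad(\LL_\eta f)(t):=\int\eta(d\tau)f(t-\tau).
\]
The operator $\LL_\eta$ extends from $C_c((0,\infty);V)$ to a positive operator on $\mathscr U$, and
\[
\|(\LL_\eta f)(\cdot)\|\le|\eta|*\|f(\cdot)\|.
\]
A distribution $\mu$ is identified with the delay measure $\mu I_V$. Then $\LL_\mu$ commutes with every bounded operator that commutes with the right shifts.

We say that $\eta$ \emph{has a density} with respect to a distribution $\mu$ if $\eta(B)=\int_BM\,d\mu$ for a Bochner integrable function $M:(0,h]\to\calL(V)$. Discrete delay measures have densities, and so do the measures $\Lambda\mu$ with $\Lambda\in\calL_+(V)$.

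\begin{definition}\label{smoothing}
A delay measure $\eta$ is \emph{smoothing} for $(V,p)$ if one of the following holds:
\begin{itemize}
\item[(S1)] $V$ is an $L^q$-space with $1\le q<\infty$, and either $p=q$, or $p>1$ and $|\eta|$ is expanding;
\item[(S2)] $V$ is superreflexive, $p>1$, and $\eta$ has a density with respect to an expanding distribution;
\item[(S3)] $\eta$ has a density with respect to a radical distribution.
\end{itemize}
\end{definition}

\subsection{Problem Statement}
Let $X$ and $V$ be Banach lattices. Let $A_m$ be a closed, densely defined operator on $X$, and let $G,P\in\calL(D(A_m),V)$. For a delay measure $\eta$ we consider
\begin{equation}\label{BDE}
\begin{cases}
\partial_tz(t)=A_mz(t),&t>0,\\
Gz(t)=\int_{(0,h]}\eta(d\tau)\,x(t-\tau),&t>0,\\
x(t)=Pz(t),&t>0,
\end{cases}
\end{equation}
with $z(0)\in X$ and initial history $x|_{(-h,0)}\in L^p(-h,0;V)$. We keep the hypotheses of \cite{EL}.

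\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $A:=A_m|_{\ker G}$ generates a positive C$_0$-semigroup $(T(t))_{t\ge0}$, and $G$ is onto.
\item[(ii)] $P$ and the Dirichlet operators $\D_\la:=(G|_{\ker(\la-A_m)})^{-1}$, $\la>s(A)$, are positive.
\item[(iii)] The system $\partial_tz=A_mz$, $Gz=u$, $y=Pz$ is $L^p$-well-posed. It is weakly regular with zero feedthrough, that is, $P\D_\la v\to0$ weakly as $\la\to+\infty$ for each $v\in V$.
\end{itemize}
\end{assumption}

We then call $(A_m,G,P)$ a \emph{positive system over} $(V,p)$. Its state and output are
\[
z(t)=T(t)z(0)+\Phi_tu,\qquad y=\Psi z(0)+\F u,
\]
with positive operators $\Phi_t$, $\Psi$ and $\F$. The input-output map $\F$ commutes with the right shifts. It is bounded on $\mathscr U$ if $\omega_0(A)<0$.

Equation \eqref{BDE} is governed by the operator $\fA_\eta:=\operatorname{diag}(A_m,\partial_\theta)$ on $X\times L^p(-h,0;V)$, with domain
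\[
\Big\{(f,\varphi)\in D(A_m)\times W^{1,p}(-h,0;V):\ Gf=\int\eta(d\tau)\varphi(-\tau),\ \varphi(0)=Pf\Big\}.
\]
Since $|\eta|((0,t])\to0$ as $t\downarrow0$, the operator $\LL_\eta\F$ is a strict contraction on $L^p(0,t;V)$ for small $t$. Hence $\fA_\eta$ generates a positive C$_0$-semigroup by \cite[Thm.~4.1]{EL}. Moreover, by \cite[Thm.~4.2]{EL} and its proof,
\begin{equation}\label{spectral}
s(\fA_\eta)<0\iff s(A)<0\ \text{ and }\ r(\HH(0))<1,\qquad\text{where }\HH(\la):=P\D_\la\hat\eta(\la).
\end{equation}

For $\la\in\R$, the map $(f,\varphi)\mapsto(f,e^{-\la\cdot}\varphi)$ transforms $\fA_\eta-\la$ into the operator associated with $A_m-\la$ and $e^{-\la\tau}\eta(d\tau)$. We refer to this as \emph{rescaling}. It preserves Assumption~\ref{ass} and each of (S1)--(S3).

\begin{definition}
A distribution $\mu$ is \emph{determining} for $(V,p)$ if
\begin{equation}\label{SDG}
\omega_0(\fA_\eta)=\max\{s(\fA_\eta),\omega_0(A)\}
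\end{equation}
for every positive system over $(V,p)$ and every delay measure $\eta$ that has a density with respect to $\mu$.
\end{definition}

By rescaling, this says that \eqref{BDE} is uniformly exponentially stable exactly when $\omega_0(A)<0$ and $r(\HH(0))<1$. Our aim is to find the determining distributions. All counterexamples will be of the following form.

\begin{example}\label{transport}
Let $\zeta$ be a delay measure on $(0,1]$. The \emph{transport system with output measure} $\zeta$ is given by
\[
X=L^p(0,1;V),\quad A_m=-\partial_x\ \text{ on }W^{1,p}(0,1;V),\quad Gf=f(0),\quad Pf=\int\zeta(dx)f(x).
\]
After the substitution $\theta=-x$, this is the shift system of \cite[Lem.~4.1]{EL}. It is therefore a positive system over $(V,p)$. Here $\omega_0(A)=-\infty$, $\F=\LL_\zeta$ and $P\D_\la=\hat\zeta(\la)$.
\end{example}

\section{Preliminary results on positive shift-invariant operators}\label{S3}

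\subsection{The loop operator}
Let $\Lambda\in\calL_+(V)$. We say that \emph{the delay-free loop with gain $\Lambda$ is stable} if the feedback $Gz=\Lambda Pz$ is an admissible positive feedback and the resulting semigroup is uniformly exponentially stable. As in \cite{EL}, admissibility means that $I-\Lambda\F$ has a positive inverse on $L^p(0,t_0;V)$ for some $t_0>0$.

\begin{proposition}\label{loop}
Let Assumption~\ref{ass} hold, and take spectral radii on $\mathscr U$.
\begin{itemize}
\item[(i)] $\omega_0(\fA_\eta)<0$ if and only if $\omega_0(A)<0$ and $r(\LL_\eta\F)<1$.
\item[(ii)] The delay-free loop with gain $\Lambda$ is stable if and only if $\omega_0(A)<0$ and $r(\Lambda\F)<1$.
\end{itemize}
\end{proposition}

\begin{proof}
By the proof of \cite[Thm.~4.1]{EL}, $\fA_\eta$ generates the closed-loop semigroup of a positive $L^p$-well-posed system. The open-loop semigroup of that system is the direct sum of $T$ and a nilpotent shift. Its input-output map is $\left(\begin{smallmatrix}0&\LL_\eta\\ \F&0\end{smallmatrix}\right)$, whose square is $\operatorname{diag}(\LL_\eta\F,\F\LL_\eta)$. Thus (i) follows from Lemma~\ref{feedback}. For (ii), apply that lemma to the system with output $\Lambda y$.
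\end{proof}

For a transport system, rescaling with $\la=1$ replaces $\LL_\eta\LL_\zeta$ by an operator that dominates $e^{-1-h}\LL_\eta\LL_\zeta$. Therefore
\begin{equation}\label{unstable}
r(\LL_\eta\LL_\zeta)\ge e^{1+h}\quad\Longrightarrow\quad\omega_0(\fA_\eta)\ge1.
\end{equation}

\subsection{Expanding distributions}
A measurable set $O\subset\R$ is \emph{$\vartheta$-thin} if $|O\cap I_k|\le\vartheta$ for all $k\in\Z$. If $g\ge0$ is a locally integrable scalar function, then $\{g>\vartheta^{-1}\M g\}$ is $\vartheta$-thin by Chebyshev's inequality.

\begin{lemma}\label{thin}
Let $\mu$ be expanding, $1<p<\infty$ and $\eps>0$. There is $\vartheta>0$ such that
\[
\|\mu*(\one_Of)\|_p\le\eps\|f\|_p\quad\text{and}\quad\|\one_O(\mu*f)\|_p\le\eps\|f\|_p
\]
for all $\vartheta$-thin sets $O$ and all $f\in L^p(\R)$.
\end{lemma}

\begin{proof}
We may assume that $\|\mu\|=1$. Both operators are contractions on $L^1$ and on $L^\infty$, so by interpolation we may take $p=2$.

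Let $0\le g\in L^2$ vanish outside a set of measure at most $\vartheta$. Put $Z_k:=\{2^k<g\le2^{k+1}\}$ and $a_k:=2^k|Z_k|^{1/2}$ for $k\in\Z$. The inner product $\langle\mu*\one_{Z_k},\mu*\one_{Z_l}\rangle$ is at most $\chi_\mu(\vartheta)(|Z_k||Z_l|)^{1/2}$, and it is also at most $\min\{|Z_k|,|Z_l|\}$. Hence
\[
\|\mu*g\|_2^2\le4\sum_{k,l}\min\{\chi_\mu(\vartheta),2^{-|k-l|}\}(a_k^2+a_l^2)\le c(\vartheta)\|g\|_2^2,
\]
where $c(\vartheta):=8\sum_{m\in\Z}\min\{\chi_\mu(\vartheta),2^{-|m|}\}$ tends to zero with $\vartheta$.

The function $\mu*(\one_{O\cap I_k}f)$ vanishes outside $[k,k+1+h]$, and each point lies in at most $h+2$ of these intervals. Thus $\|\mu*(\one_Of)\|_2^2\le(h+2)c(\vartheta)\|f\|_2^2$. By Plancherel's theorem, the same holds for the reflection of $\mu$. Taking adjoints gives the second estimate.
\end{proof}

In the next lemma the thin set is allowed to depend on the coordinate in $V$.

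\begin{lemma}\label{lattice}
Let $V$ be superreflexive, $1<p<\infty$, $\mu$ expanding and $\eps>0$. There is $C>0$ such that
\[
\big\|(\LL_\mu f-C\M\LL_\mu f)^+\big\|\le\eps\|f\|,\qquad f\in\mathscr U_+.
\]
\end{lemma}

\begin{proof}
Assume that $\|\mu\|=1$. By \cite[Sects.~1.d, 1.f]{LT}, there is $a$ with $1<a\le\min\{p,p'\}$ such that $V$ is $a$-convex and $a'$-concave, with some constant $M$. Here primes denote conjugate exponents. Every finite-dimensional sublattice $E$ of $V$ and its dual $E^*$ are then $a$-convex with constant $M$.

Both sides of the assertion are continuous in $f$. By Freudenthal's spectral theorem, we may therefore assume that $f$ takes its values in such a sublattice $E$. We identify $E$ and $E^*$ with $\R^m$, ordered coordinatewise.

Let $\eps_1>0$. Take $\vartheta$ from Lemma~\ref{thin} for $\eps_1$ and the exponent $2$, and put $C:=\vartheta^{-1}$. The sets $O_i:=\{\mu*f_i>C\M(\mu*f_i)\}$ are $\vartheta$-thin. By duality, it suffices to bound
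\[
\Sigma:=\sum_{i=1}^m\iint\one_{O_i}(t)f_i(t-s)g_i(t)\,\mu(ds)\,dt
\]
when $\|f\|\le1$ and $g\ge0$ lies in the unit ball of $L^{p'}(\R;E^*)$. Define
\[
\tilde f_i(t):=\Big(\int f_i(t-s)^a\mu(ds)\Big)^{1/a},\qquad\tilde g_i(t):=\Big(\int g_i(t+s)^a\mu(ds)\Big)^{1/a}.
\]
By $a$-convexity and Young's inequality, $\|\tilde f\|_{L^p(\R;E)}\le M$ and $\|\tilde g\|_{L^{p'}(\R;E^*)}\le M$.

Fix $R>0$. The part of $\Sigma$ where $f_i(t-s)>R\tilde f_i(t)$ is at most $R^{1-a}\sum_i\int\tilde f_ig_i\le MR^{1-a}$. In the same way, the part where $g_i(t)>R\tilde g_i(t-s)$ is at most $R^{1-a}\sum_i\int f_i\tilde g_i\le MR^{1-a}$. Everywhere else,
\[
f_i(t-s)g_i(t)\le R\,(f_i\tilde g_i)^{1/2}(t-s)\,(\tilde f_ig_i)^{1/2}(t).
\]
By Lemma~\ref{thin} and the Cauchy--Schwarz inequality, this last part is at most
\[
R\eps_1\sum_i\Big(\int f_i\tilde g_i\Big)^{1/2}\Big(\int\tilde f_ig_i\Big)^{1/2}\le MR\eps_1.
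\]
Thus $\Sigma\le M(2R^{1-a}+R\eps_1)$. Choose first $R$ large and then $\eps_1$ small. These choices do not depend on $E$.
\end{proof}

\subsection{Operators with small static gain}
Fix $\delta>0$, and put $e_\delta(t):=e^{-\delta t}$ for $t\ge0$. Let $\calW$ be a positive operator on $\mathscr U$ that commutes with the right shifts. We call $W\in\calL_+(V)$ a \emph{gain} of $\calW$ if
\[
\calW(e_\delta v)\le e_\delta Wv,\qquad v\in V_+.
\]
Sums and products of gains are gains of the corresponding sums and products. A \emph{null sequence} is a bounded sequence $(\calW_n)$ of such operators that have gains $W_n$ with $\|W_n\|\to0$. The norms $\|\calW_n\|$ are not required to tend to zero.

\begin{lemma}\label{null}
Let $(\calW_n)$ be a null sequence.
\begin{itemize}
\item[(i)] For every distribution $\mu$, we have $\limsup_n\|\LL_\mu\calW_n\|\le\|\mu_s\|\sup_n\|\calW_n\|$.
\item[(ii)] If $V$ is superreflexive, $p>1$ and $\mu$ is expanding, then $\|\LL_\mu\calW_n\|\to0$.
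\item[(iii)] If $\eta$ satisfies {\rm(S1)}, then $\|\LL_\eta\calW_n\LL_\eta\|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $\sup_n\|\calW_n\|=1$. Let $\calW$ have gain $W$, and let $v\in V_+$. Since $\one_{I_k}\le e^\delta S_ke_\delta$, the function $\calW(\one_{I_k}v)$ vanishes on $I_j$ for $j<k$, and it is at most $e^{\delta(1+k-j)}Wv$ on $I_j$ for $j\ge k$. Young's inequality for sequences gives
\begin{equation}\label{mean}
\|\calW\M\|\le C_\delta\|W\|,\qquad C_\delta:=e^\delta/(1-e^{-\delta}).
\end{equation}

(i) Write $\mu=\mu_s+\phi\,dt$ and $\phi_R:=\min\{\phi,R\}$. For $f\ge0$ we have $\phi_R*f\le R\sum_{i=0}^{\lceil h\rceil}S_i\M f$. Since $\LL_\mu\calW_n=\calW_n\LL_\mu$, estimate \eqref{mean} yields
\[
\|\LL_\mu\calW_n\|\le\|\mu_s\|+\|\phi-\phi_R\|_1+R(h+2)C_\delta\|W_n\|.
\]
Let $n\to\infty$, and then let $R\to\infty$.

(ii) Lemma~\ref{lattice} and \eqref{mean} give $\|\calW_n\LL_\mu\|\le\eps+CC_\delta\|\mu\|\|W_n\|$, where $C$ does not depend on $n$.

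(iii) We first prove a local version of the inequality in \cite{Weis2}: if $f\ge0$ is bounded and vanishes outside $I_k$, then
\begin{equation}\label{weis}
\|\calW f\|_{L^q(I_j;V)}\le e^{\delta(1+k-j)}\|W\|\,\|f\|_{L^q(I_k;V)},\qquad j\ge k.
\end{equation}
We may take $k=0$. Let $m$ be a power of $2$ and $J_i:=[i/m,(i+1)/m)$. Suppose first that $f=\sum_i\one_{J_i}v_i$, where $v_i=0$ unless $0\le i<m$. Let $K_sv$ be the mean of $\calW(\one_{J_0}v)$ over $J_s$. The mean of $\calW f$ over $J_l$ is $y_l=\sum_sK_sv_{l-s}$. If $J_l\subset I_j$, only indices with $|s-jm|<m$ occur in this sum.

Put $v:=(\sum_iv_i^q)^{1/q}$. Every positive operator $K$ satisfies $(\sum_i(Kv_i)^q)^{1/q}\le Kv$; see the proof of \cite[Prop.~1.d.9]{LT}. Hence Minkowski's inequality gives
\[
\Big(\sum_{J_l\subset I_j}y_l^q\Big)^{1/q}\le\sum_{|s-jm|<m}K_sv\le m\int_{J_{(j+1)m}}\calW(\one_{[0,2)}v)\,dt\le e^{\delta(1-j)}Wv.
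\]
Taking norms in $V=L^q$, we obtain
\[
\frac1m\sum_{J_l\subset I_j}\|y_l\|^q\le\big(e^{\delta(1-j)}\|W\|\big)^q\,\frac1m\sum_i\|v_i\|^q.
\]
Letting $m\to\infty$ and using Fatou's lemma proves \eqref{weis} for dyadic step functions. The dyadic means of a bounded $f$ converge to $f$ in both $L^p$ and $L^q$, so a second use of Fatou's lemma proves \eqref{weis} in general.

If $p=q$, then \eqref{weis} gives $\|\calW_n\|\le C_\delta\|W_n\|$, and we are done. Otherwise $p>1$ and $\mu:=|\eta|$ is expanding, and we may assume that $\|\mu\|\le1$. Let $\eps$ and $\vartheta$ be as in Lemma~\ref{thin}. For $f\in\mathscr U_+$ with $\|f\|\le1$, put
\[
\psi:=\mu*\|f(\cdot)\|,\qquad g:=\one_{\{\psi\le\vartheta^{-1}\M\psi\}}\LL_\eta f,\qquad y:=\|(\calW_ng)(\cdot)\|.
\]
Lemma~\ref{thin} gives $\|\LL_\eta f-g\|\le\eps$. Also $\|y\|_p\le1$ and $\|g(\cdot)\|\le\vartheta^{-1}\M\psi$. Applying \eqref{weis} to each $\one_{I_k}g$ and summing, we get $\|\M y\|_p\le C_\delta\vartheta^{-1}\|W_n\|$. Outside a $\vartheta$-thin set we have $y\le\vartheta^{-1}\M y$. So Lemma~\ref{thin} yields
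\[
\|\LL_\eta\calW_ng\|\le\|\mu*y\|_p\le\eps+C_\delta\vartheta^{-2}\|W_n\|.
\]
Therefore $\limsup_n\|\LL_\eta\calW_n\LL_\eta\|\le2\eps$.
\end{proof}

\section{Main results}\label{S4}

\subsection{Stability}
Our first theorem says that a smoothing part of the delay affects the growth bound only through the spectral bound.

\begin{theorem}\label{growth}
Let Assumption~\ref{ass} hold. Let $\eta=\eta_1+\eta_2$, where $\eta_1,\eta_2$ are delay measures and $\eta_2$ is smoothing for $(V,p)$. Then
\[
\omega_0(\fA_\eta)=\max\{s(\fA_\eta),\omega_0(\fA_{\eta_1})\}.
\]
In particular, \eqref{SDG} holds if $\eta$ itself is smoothing.
\end{theorem}

\begin{proof}
Proposition~\ref{loop} and rescaling give $\omega_0(\fA_{\eta_1})\le\omega_0(\fA_\eta)$ and $\omega_0(\fA_0)=\omega_0(A)$. By rescaling again, it remains to show that $\omega_0(\fA_\eta)<0$ whenever $s(\fA_\eta)<0$ and $\omega_0(\fA_{\eta_1})<0$. In that case
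\[
\omega_0(A)<0,\qquad r(\HH(0))<1,\qquad r(\LL_{\eta_1}\F)<1.
\]
Put $\calK:=\LL_\eta\F$, and suppose that $\rho:=r(\calK)\ge1$. By Proposition~\ref{loop}, it suffices to reach a contradiction.

\emph{Step 1: a gain of $\calK$.} Choose $\delta>0$ so small that $\omega_0(A)<-\delta$ and that $K:=\hat\eta(-\delta)P\D_{-\delta}$ satisfies $r(K)<1$. For $v\in V_+$, the trajectory $e_\delta\D_{-\delta}v$ has input $e_\delta v$ and output
\[
e_\delta P\D_{-\delta}v=\Psi\D_{-\delta}v+\F(e_\delta v).
\]
(After Laplace transformation, this is the resolvent identity.) Since $\Psi\D_{-\delta}v\ge0$, the operator $P\D_{-\delta}$ is a gain of $\F$. Clearly $\hat\eta(-\delta)$ is a gain of $\LL_\eta$. Hence $K$ is a gain of $\calK$.

\emph{Step 2: a null sequence.} Let $\la_n\downarrow\rho$. Since $\rho\in\sigma(\calK)$, we have $\|R(\la_n,\calK)\|\to\infty$. By the Neumann series, $(I-K)^{-1}$ is a gain of every $R(\la_n,\calK)$. Thus
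\[
\calW_n:=R(\la_n,\calK)/\|R(\la_n,\calK)\|
\]
is a null sequence with $\|\calW_n\|=1$, and $(\rho-\calK)\calW_n=\calW_n(\rho-\calK)\to0$. Put $\calR:=R(\rho,\LL_{\eta_1}\F)$. Since $\rho-\calK=\calR^{-1}-\LL_{\eta_2}\F$, we have, in operator norm,
\begin{equation}\label{fixed}
\calW_n-\calR\LL_{\eta_2}\F\calW_n\to0,\qquad\calW_n-\calW_n\LL_{\eta_2}\F\calR\to0.
\end{equation}

\emph{Step 3: the case} (S1). By \eqref{fixed},
\[
\calW_n-\calR\,\big(\LL_{\eta_2}\F\calW_n\LL_{\eta_2}\big)\,\F\calR\to0.
\]
The sequence $(\F\calW_n)$ is null. So Lemma~\ref{null}(iii) gives $\calW_n\to0$, a contradiction.

\emph{Step 4: the cases} (S2) \emph{and} (S3). Let $\mu$ be the distribution in the hypothesis, and put $\sigma_k:=\limsup_n\|\LL_\mu^k\calW_n\|$. Under (S2), Lemma~\ref{null}(ii) gives $\sigma_k=0$ for $k\ge1$. Under (S3), Lemma~\ref{null}(i) gives $\sigma_k\le\|(\mu^{*k})_s\|$. In both cases $\sigma_k^{1/k}\to0$.

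Approximating the density of $\eta_2$ by a simple function, we can write
\[
\calR\LL_{\eta_2}\F=\calE+\sum_{j=1}^J\mathcal B_j\LL_{\mu_j},\qquad\|\calE\|\le\tfrac14,\quad0\le\mu_j\le\mu,
\]
where $\calE$ and the $\mathcal B_j$ commute with the right shifts. Put $b:=\sum_j\|\mathcal B_j\|$, and choose $C$ with $b^k\sigma_k\le C4^{-k}$ for all $k\ge0$.

By \eqref{fixed}, $\calW_n-(\calR\LL_{\eta_2}\F)^m\calW_n\to0$ for each $m$. Expand the power and move the scalar convolutions next to $\calW_n$. Since $0\le\LL_{\mu_{j_1}}\cdots\LL_{\mu_{j_k}}\calW_n\le\LL_\mu^k\calW_n$, letting $n\to\infty$ gives
\[
1\le\sum_{k=0}^m\binom mk4^{k-m}b^k\sigma_k\le C2^{-m}.
\]
This is false for large $m$.
\end{proof}

Next we compare \eqref{BDE} with delay-free loops. Part (i), and part (ii) with $\eta_2=0$, hold on arbitrary Banach lattices.

\begin{theorem}\label{independence}
Let Assumption~\ref{ass} hold, and let $\eta$ be a delay measure.
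\begin{itemize}
\item[(i)] Suppose that $\eta$ has a density with respect to some distribution. If the delay-free loop with gain $\hat\eta(0)$ is stable, then $\omega_0(\fA_\eta)<0$.
\item[(ii)] Suppose that $\eta=\sum_j\Lambda_j\delta_{\tau_j}+\eta_2$, where $\Lambda_j\ge0$, $\sum_j\|\Lambda_j\|<\infty$, and $\eta_2$ is smoothing for $(V,p)$. Then $\omega_0(\fA_\eta)<0$ if and only if $r(\HH(0))<1$ and the delay-free loop with gain $\Lambda:=\sum_j\Lambda_j$ is stable.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{loop}, we may assume that $\omega_0(A)<0$.

(i) There are $C\ge1$ and $\rho<1$ with $\|(\hat\eta(0)\F)^n\|\le C\rho^n$ for all $n$. Average the density of $\eta$ over a suitable finite partition $B_1,\dots,B_J$ of $(0,h]$. This gives
\[
\LL_\eta\F=\sum_{j=1}^J\LL_{\mu_j}\eta(B_j)\F+\calE,
\]
where the $\mu_j$ are probability measures, $\calE$ commutes with the right shifts, and $\rho_1:=\rho+C\|\calE\|<1$.

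For $z\in\mathbb C^J$ with all $|z_j|=1$, put $\calK(z):=\sum_jz_j\eta(B_j)\F$. Then $|\calK(z)^nf|\le(\hat\eta(0)\F)^n|f|$, so $\|\calK(z)^n\|\le C\rho^n$. Expanding the power, we obtain
\[
\|(\calK(z)+\calE)^n\|\le\sum_{k=0}^n\binom nkC^{k+1}\rho^{n-k}\|\calE\|^k=C\rho_1^n.
\]
By Cauchy's formula, each coefficient of the polynomial $z\mapsto(\calK(z)+\calE)^n$ has norm at most $C\rho_1^n$. There are at most $(n+1)^J$ coefficients. The contractions $\LL_{\mu_j}$ commute with all operators involved, so we may substitute them for the $z_j$. This gives $\|(\LL_\eta\F)^n\|\le C(n+1)^J\rho_1^n$, and Proposition~\ref{loop} applies.

(ii) Put $\eta_1:=\sum_j\Lambda_j\delta_{\tau_j}$. By Theorem~\ref{growth} and \eqref{spectral}, it suffices to show that $\omega_0(\fA_{\eta_1})<0$ exactly when the delay-free loop with gain $\Lambda$ is stable. One implication is (i). For the other, let $r(\LL_{\eta_1}\F)<1$. By upper semicontinuity, the operator
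\[
\calK_J:=\sum_{j\le J}S_{\tau_j}\Lambda_j\F+\sum_{j>J}\Lambda_j\F
\]
satisfies $r(\calK_J)<1$ for some $J$. Collecting the shifts, we have
\[
\calK_J^n=\sum_{\alpha\in\{0,\dots,n\}^J}S_{\alpha_1\tau_1+\dots+\alpha_J\tau_J}\calW_\alpha,\qquad\calW_\alpha\ge0,\qquad\sum_\alpha\calW_\alpha=(\Lambda\F)^n.
\]
The shifts are positive isometries, so $\|\calW_\alpha\|\le\|\calK_J^n\|$. Hence $\|(\Lambda\F)^n\|\le(n+1)^J\|\calK_J^n\|$, and $r(\Lambda\F)<1$.
\end{proof}

\subsection{Characterization of the determining distributions}
We now prove that the conditions on the distribution are necessary. The first construction starts from the effect that prevents translations from being $R$-bounded on $L^p$ for $p\ne2$ (see \cite{KW}): shifting different components by different amounts changes a mixed norm. The difficulty is to repeat this effect indefinitely with a single measure of finite variation. We do so by a tensor product argument on a Cantor set, which is built in the manner of the classical independent sets \cite{GM}.

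\begin{proposition}\label{cantor}
Let $V$ have order continuous norm and a Krivine exponent $q\ne p$. Let $\mu$ be a distribution of mass one that is not expanding if $p>1$, and not radical if $p=1$. For every $R>0$ there is $N\in\N$ such that, for every $h_0>0$, some delay measure $\zeta$ on $(0,h_0]$ satisfies
\[
\hat\zeta(0)=I_V,\qquad|\zeta|((0,h_0])\le N,\qquad r(\LL_\mu\LL_\zeta)\ge R.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: concentration.} We claim that there is $c>0$ with the following property. For all $n\ge1$ and $\eps>0$, there are scalar functions $u,w\ge0$ with bounded support such that
\begin{equation}\label{conc}
\|u\|_p=1,\qquad w\le\mu^{*n}*u,\qquad\|w\|_p\ge c^n/4,\qquad|\{u+w>0\}|\le\eps.
\end{equation}

For $p=1$, let $c:=\varrho(\mu)$. Choose a compact Lebesgue null set $Z$ with $\mu^{*n}(Z)\ge c^n/2$. Take $u:=t^{-1}\one_{[0,t]}$ and $w:=\one_{Z+[0,t]}\,(\mu^{*n}*u)$ with $t$ small.

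For $p>1$, there are $c_0\in(0,1]$ and bounded sets $Z$ of arbitrarily small positive measure with $\|\mu*\one_Z\|_2^2\ge c_0|Z|$. Put $\phi:=\mu^{*n}*\one_Z$ and $\beta:=c_0^n/2$. Plancherel's theorem and Jensen's inequality give $\|\phi\|_2^2\ge2\beta|Z|$. Since $0\le\phi\le1$ and $\int\phi=|Z|$, we also have $\|\phi\|_2^2\le|\{\phi>\beta\}|+\beta|Z|$. So there is $Z'\subset\{\phi>\beta\}$ with $|Z'|=\beta|Z|$. Take $u:=|Z|^{-1/p}\one_Z$, $w:=\beta|Z|^{-1/p}\one_{Z'}$ and $c:=c_0^2$.

\emph{Step 2: a discrete model.} Choose $N$ so that $D:=N^{|1/p-1/q|}$ satisfies $cD/2\ge R$, and put $\Gamma:=\{1,\dots,N\}$. On $\ell^p(\Z;\ell^q(\Gamma))$ define
\[
(Ub)(m,j):=b(m-j,j).
\]
Let $b_1$ be the normalized indicator of $\{m=0\}$ if $p<q$, and of $\{m=-j\}$ if $p>q$. Then $Ub_1=Db_2$ with $\|b_2\|=1$, and $b_1,b_2$ have disjoint supports in the variable $m$. Let $b_i^*\ge0$ be a norming functional of $b_i$ with the same support. Put
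\[
a:=2^{-1/p}(b_1+b_2),\qquad a^*:=2^{-1/p'}(b_1^*+b_2^*).
\]
Then $\|a\|=\|a^*\|=\langle a,a^*\rangle=1$ and $\langle Ua,a^*\rangle\ge D/2$.

Fix $n\ge1$, and put $d:=4^n$ and $E_n:=\ell^q(\Gamma^d)$. On $\ell^p(\Z^d;E_n)$ define
\[
(U_iF)(m,\gamma):=F(m-\gamma_i\mathbf e_i,\gamma),\qquad\bar U:=\frac1d\sum_{i=1}^dU_i,
\]
where $\mathbf e_i$ is the $i$th unit vector of $\Z^d$. The tensor powers $F:=a^{\otimes d}$ and $F^*:=(a^*)^{\otimes d}$ have norm one. All pairings $\langle U_{i_1}\cdots U_{i_n}F,F^*\rangle$ are nonnegative, and they equal $\langle Ua,a^*\rangle^n$ when the indices are distinct. Since $d\ge n^2$, at least half of all $n$-tuples have distinct indices. Hence $F':=\bar U^nF$ satisfies
\begin{equation}\label{tensor}
\|F'\|\ge\tfrac12(D/2)^n.
\end{equation}
Both $F$ and $F'$ are supported in a finite set $\Sigma\subset\Z^d$.

\emph{Step 3: transfer to the line.} Let $J_1,\dots,J_d$ be disjoint closed intervals, each of length at least $\ell>0$. Take $u,w$ as in \eqref{conc}, and put $Y:=\{u+w>0\}$. For $\tau\in\prod_iJ_i$ define
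\[
f(t):=\sum_{m\in\Sigma}u(t-m\cdot\tau)F(m),\qquad g(t):=\sum_{m\in\Sigma}w(t-m\cdot\tau)F'(m).
\]
On $L^p(\R;E_n)$ define the operator
\[
(\mathcal U_\tau\varphi)(t,\gamma):=\frac1d\sum_{i=1}^d\varphi(t-\gamma_i\tau_i,\gamma).
\]
Applying $\mathcal U_\tau$ to $f$ amounts to applying $\bar U$ to its coefficients. Therefore $\mu^{*n}*\mathcal U_\tau^nf\ge g$.

Let $O$ be the union of the sets $Y+(m'-m)\cdot\tau$ over distinct $m,m'\in\Sigma$. The sets $(Y\setminus O)+m\cdot\tau$, $m\in\Sigma$, are pairwise disjoint. Choose $\tau$ uniformly at random. Each $(m'-m)\cdot\tau$ then has a density bounded by $1/\ell$. So each fixed point lies in $O$ with probability at most $\eps_1:=(\#\Sigma)^2\eps/\ell$. By Fubini's theorem, there is $\tau$ with
\[
\int_O\big(u^p+w^p/\|w\|_p^p\big)\le2\eps_1.
\]
For this $\tau$ we have
\[
\|f\|\le1+(\#\Sigma)(2\eps_1)^{1/p},\qquad\|g\|^p\ge(1-2\eps_1)\|w\|_p^p\|F'\|^p.
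\]
For small $\eps$, it follows that $\|f\|\le2$ and $\|g\|\ge\frac12\|w\|_p\|F'\|$. By \eqref{conc} and \eqref{tensor},
\[
\|\mu^{*n}*\mathcal U_\tau^nf\|\ge\tfrac1{32}R^n\|f\|.
\]

Translation is continuous in $L^p$, and $\Gamma^d$ is finite. Hence there are nondegenerate closed intervals $J_i'$ with $\tau_i\in J_i'\subset J_i$ and the following property. If $\nu$ is any probability measure with $\nu(J_i')=1/d$ for all $i$, then the operator
\[
(\mathcal U_\nu\varphi)(t,\gamma):=\sum_{i=1}^d\int_{J_i'}\varphi(t-\gamma_is,\gamma)\,\nu(ds)
\]
satisfies
\begin{equation}\label{stage}
\|\mu^{*n}*\mathcal U_\nu^nf\|\ge\tfrac1{64}R^n\|f\|.
\end{equation}
After a translation, $f$ is supported in $\R_+$.

\emph{Step 4: one measure for all $n$.} Start with $J'_{0,1}:=[h_0/(2N),h_0/N]$. At stage $n\ge1$, choose four disjoint nondegenerate closed subintervals of each interval $J'_{n-1,i}$. Apply Step 3 to these $4^n$ intervals to obtain intervals $J'_{n,i}$. Let $\nu$ be a probability measure on the resulting compact set with $\nu(J'_{n,i})=4^{-n}$ for all $n$ and $i$. Then \eqref{stage} holds at every stage.

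For $\gamma\in\Gamma^{4^n}$, let $\nu_{n,\gamma}$ be the image of $\nu$ under the map that equals $s\mapsto\gamma_is$ on $J'_{n,i}$. These are probability measures on $(0,h_0]$. They are all dominated by $\bar\nu$, the sum of the images of $\nu$ under the maps $s\mapsto js$, $j\in\Gamma$. Note that $\|\bar\nu\|=N$.

Choose disjoint vectors $v_{n,\gamma}$ as in \eqref{krivine}. Let $\Pi_{n,\gamma}$ be the projection onto the band generated by $v_{n,\gamma}$, and define
\[
\Pi_0:=I_V-\sum_{n,\gamma}\Pi_{n,\gamma},\qquad\zeta(B):=\nu(B)\Pi_0+\sum_{n,\gamma}\nu_{n,\gamma}(B)\Pi_{n,\gamma}.
\]
Since the norm is order continuous, the projections exist and the sums converge strongly. We have $0\le\zeta(B)\le\bar\nu(B)I_V$. Thus $\zeta$ is a delay measure of variation at most $N$, and $\hat\zeta(0)=I_V$.

Identify $E_n$ with the span of the vectors $v_{n,\gamma}$. On functions with values in this span, $\LL_\zeta$ acts as the operator $\mathcal U_\nu$ of stage $n$. By \eqref{krivine} and \eqref{stage}, $\|(\LL_\mu\LL_\zeta)^n\|\ge R^n/128$ for all $n$.
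\end{proof}

The second construction uses intersections of Lebesgue norms, as does the example in \cite{GVW}.

\begin{proposition}\label{universal}
There are a Banach lattice $V_*$ and a delay measure $\zeta$ on $(0,1]$, with $\|\zeta(B)\|\le|B|$ and $r(\hat\zeta(0))=0$, such that $r(\LL_\mu\LL_\zeta)\ge\varrho(\mu)$ for every distribution $\mu$ and every $p\in[1,\infty)$.
\end{proposition}

\begin{proof}
For $k\ge0$, equip $C(\R/\Z)$ with the norm $\|g\|_{(k)}:=\max\{\|g\|_\infty,k!\,\|g\|_1\}$. Let $V_*$ be the $c_0$-sum of these spaces. Let $\pi(x)$ act on each coordinate by $g\mapsto g(\cdot-x)$, and put $Q(g_0,g_1,\dots):=(g_1,g_2,\dots)$. Then $\pi$ is a C$_0$-group of positive isometries, and $Q$ is a positive contraction commuting with it. Define
\[
\zeta(B)v:=\int_BQ\pi(x)v\,dx.
\]
For $n\ge1$, the $k$th coordinate of $\hat\zeta(0)^n(g_0,g_1,\dots)$ is the constant $\int g_{k+n}$. Hence $\|\hat\zeta(0)^n\|\le1/n!$, and $r(\hat\zeta(0))=0$.

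Fix $n$, and choose a compact Lebesgue null set $Z$ with $\mu^{*n}(Z)\ge\varrho(\mu)^n/2$. There is a continuous $1$-periodic function $g$ with $0\le g\le1$, $g=1$ on $Z$, and $\|g\|_1\le1/n!$. Let $v\in V_*$ have $g$ as its $n$th coordinate and zero elsewhere, so that $\|v\|\le1$. Put $f:=\one_{[0,t_1]}\pi(\cdot)v$. For $n(1+h)\le t\le t_1$,
\[
\big((\LL_\mu\LL_\zeta)^nf\big)(t)=\pi(t)Q^n\int\pi(-s)v\,\mu^{*n}(ds).
\]
The norm of this vector is at least $\int g\,d\mu^{*n}\ge\varrho(\mu)^n/2$. Letting $t_1\to\infty$ gives $\|(\LL_\mu\LL_\zeta)^n\|\ge\varrho(\mu)^n/2$.
\end{proof}

We arrive at the classification. Part (i) includes every infinite-dimensional $L^q$-space with $1\le q<\infty$.

\begin{theorem}\label{classification}
Let $\mu$ be a distribution and $1\le p<\infty$.
\begin{itemize}
\item[(i)] Let $V$ be an infinite-dimensional Banach lattice that is superreflexive or an $L^1$-space. Suppose that $V$ has a Krivine exponent $q\ne p$.
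\begin{itemize}
\item[(a)] If $p>1$, then $\mu$ is determining for $(V,p)$ if and only if $\mu$ is expanding.
\item[(b)] If $p=1$, then $\mu$ is determining for $(V,p)$ if and only if $\mu$ is radical.
\end{itemize}
\item[(ii)] $\mu$ is determining for $(V,p)$ for every Banach lattice $V$ if and only if $\mu$ is radical.
\end{itemize}
If the condition on $\mu$ fails, there is a transport system, over $V$ in {\rm(i)} and over $V_*$ in {\rm(ii)}, such that
\[
\omega_0(A)=-\infty,\qquad s(\fA_\mu)<0,\qquad\omega_0(\fA_\mu)\ge1.
\]
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{growth}; for an $L^1$-space we also use Remark~\ref{examples}(d). For necessity we may assume that $\|\mu\|=1$, since a constant factor can be moved into $P$.

In case (i), the norm of $V$ is order continuous. Take $\zeta$ from Proposition~\ref{cantor} with $h_0=1$ and $R=2e^{1+h}$, and use the transport system with output measure $\zeta/2$. Then $\HH(0)=I_V/2$.

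In case (ii), take $\zeta$ from Proposition~\ref{universal}, and use the output measure $e^{1+h}\varrho(\mu)^{-1}\zeta$. Then $r(\HH(0))=0$.

In both cases, \eqref{spectral} gives $s(\fA_\mu)<0$ and \eqref{unstable} gives $\omega_0(\fA_\mu)\ge1$.
\end{proof}

\begin{remark}
The restriction $q\ne p$ cannot be removed. If $V$ is an $L^p$-space, every distribution is determining by (S1). Thus the determining distributions are known for all infinite-dimensional $V=L^q$ and all $1\le p,q<\infty$.
\end{remark}

\section{Application}\label{S5}

Consider the hyperbolic system
\begin{equation}\label{hyp}
\begin{cases}
\partial_tz(t,x)+\partial_xz(t,x)=0,&t>0,\ x\in(0,1),\\
z(t,0)=\int_{(0,h]}\eta(d\tau)\,z(t-\tau,1),&t>0,
\end{cases}
\end{equation}
in $L^p(0,1;V)$. This is \eqref{BDE} for the transport system with output measure $\delta_1I_V$, so $\F=S_1$ and $\HH(0)=\hat\eta(0)$. For $V=\R^n$, it is uniformly exponentially stable if and only if $r(\hat\eta(0))<1$ \cite[Sect.~5]{EL}. With infinitely many components we obtain the following.

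\begin{corollary}\label{hypcor}
Let $V$ be a Banach lattice. Let $\eta$ be a delay measure that has a density with respect to some distribution, or is smoothing for $(V,p)$. Then \eqref{hyp} is uniformly exponentially stable if and only if $r(\hat\eta(0))<1$.
\end{corollary}

\begin{proof}
Necessity follows from \eqref{spectral}. If $\eta$ is smoothing, sufficiency follows from Theorem~\ref{growth}. If $\eta$ has a density, it follows from Theorem~\ref{independence}(i) and Proposition~\ref{loop}(ii), because $r(\hat\eta(0)S_1)=r(\hat\eta(0))$.
\end{proof}

Bounded variation alone is not enough, even when the delays are small.

\begin{theorem}\label{small}
Let $V$ have order continuous norm and a Krivine exponent $q\ne p$, and let $0<\kappa<1$. There is $C>0$ such that, for every $h\in(0,1]$, some delay measure $\eta$ on $(0,h]$ of variation at most $C$ has the following properties:
\begin{itemize}
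\item[(i)] $\hat\eta(0)=\kappa I_V$, and the delay-free loop $z(t,0)=\kappa z(t,1)$ is stable;
\item[(ii)] system \eqref{hyp} satisfies $s(\fA_\eta)<0$ and $\omega_0(\fA_\eta)\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
The distribution $\delta_1$ is neither expanding nor radical. Apply Proposition~\ref{cantor} with $\mu=\delta_1$, $R=e^2/\kappa$ and $h_0=h$. Put $\eta:=\kappa\zeta$ and $C:=\kappa N$. Since $r(\kappa S_1)=\kappa<1$, the delay-free loop is stable, and \eqref{spectral} gives $s(\fA_\eta)<0$. On the other hand, $r(\LL_\eta S_1)\ge e^2\ge e^{1+h}$, so \eqref{unstable} applies.
\end{proof}

\begin{example}
Let $V=\ell^q$ with $1\le q<\infty$ and $q\ne p$. The measure in Theorem~\ref{small} is then diagonal, so \eqref{hyp} consists of countably many uncoupled scalar transport equations. Each of them has total gain $\kappa$ and is uniformly exponentially stable. Nevertheless, by the uniform boundedness principle, the whole system has unbounded positive orbits.
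\end{example}

\begin{example}
Let $V_*$ and $\zeta$ be as in Proposition~\ref{universal}. Taking $\mu=\delta_1$ there gives $r(\LL_\zeta)=r(S_1\LL_\zeta)\ge1$. This has two consequences.

(a) For $\eta=e^2\zeta$, system \eqref{hyp} has $r(\HH(0))=0$ and $\omega_0(\fA_\eta)\ge1$, although $|\eta|$ is absolutely continuous. So the density in (S3) cannot be replaced by the requirement that $|\eta|$ be radical.

(b) For the transport system with output measure $\zeta$, the delay-free loop with gain $I_V$ is admissible, since $\|\F\|\le t$ on $L^p(0,t;V_*)$. It is not stable. By Theorem~\ref{growth}, it becomes uniformly exponentially stable when the gain is spread over time by any absolutely continuous probability distribution. Thus a delay can also stabilize a positive system, and the converse of Theorem~\ref{independence}(i) is false.
\end{example}

\section{Conclusion}

The sign of the spectral bound of a positive boundary delay equation depends on the delay measure only through its total mass. The sign of the growth bound can depend on its fine structure. We identified the distributions for which the spectral criterion decides uniform exponential stability in three settings: on infinite-dimensional $L^q$-spaces for all $1\le p,q<\infty$, on each infinite-dimensional superreflexive lattice for all but at most one $p$, and on the class of all Banach lattices. The possible exceptional exponent of a general superreflexive lattice is not settled here. We also showed that a stable positive loop is robust against delay measures with a density, but not against all delay measures of bounded variation.

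\appendix
\section{Appendix}\label{App}

We use two standard facts about an $L^p$-well-posed system $(\mathsf T,\Phi,\Psi,\mathsf F)$ with input and output space $\mathsf U$.
\begin{itemize}
\item If $\omega_0(\mathsf T)<0$, then $\Psi$ and $\mathsf F$ are bounded with respect to the norm of $L^p(\R_+;\mathsf U)$ \cite[Thm.~2.5.4]{Staf}.
\item If the identity is an admissible feedback, then the closed loop is $L^p$-well-posed. Its semigroup is $\mathsf T^{cl}(t)=\mathsf T(t)+\Phi_t(I-\mathsf F)^{-1}\Psi$, and its input-output map is $(I-\mathsf F)^{-1}-I$ \cite[Sect.~7.1]{Staf}.
\end{itemize}

\begin{lemma}\label{feedback}
For a positive $L^p$-well-posed system on Banach lattices, with $1\le p<\infty$, the following are equivalent:
\begin{itemize}
\item[(i)] the identity is an admissible positive feedback and $\omega_0(\mathsf T^{cl})<0$;
\item[(ii)] $\omega_0(\mathsf T)<0$ and $r(\mathsf F)<1$ on $L^p(\R_+;\mathsf U)$.
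\end{itemize}
\end{lemma}

\begin{proof}
Recall that a positive operator $K$ has $r(K)<1$ if and only if $I-K$ has a positive inverse.

Assume (i). Then $r(\mathsf F)<1$ on $L^p(0,t_0;\mathsf U)$ for some $t_0>0$. On $L^p(0,kt_0;\mathsf U)$, the operator $\mathsf F$ is block triangular with identical diagonal blocks, so it has the same spectral radius. Hence $(I-\mathsf F)^{-1}$ is positive on every bounded interval, and $0\le\mathsf T\le\mathsf T^{cl}$. In particular, $\omega_0(\mathsf T)<0$. Apply the first fact above to the open loop and to the closed loop. It shows that $\mathsf F$ and $(I-\mathsf F)^{-1}$ are bounded on $L^p(\R_+;\mathsf U)$. Both are positive, so (ii) holds.

Assume (ii). The Neumann series shows that the feedback is admissible and positive. For every initial state $f$, the function $u:=(I-\mathsf F)^{-1}\Psi f$ belongs to $L^p(\R_+;\mathsf U)$. Since $\omega_0(\mathsf T)<0$, there are $C,\eps>0$ with
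\[
\|\Phi_tu\|\le C\sum_{0\le k\le t}e^{-\eps(t-k)}\|u\|_{L^p(I_k;\mathsf U)}.
\]
Thus $\mathsf T^{cl}(\cdot)f$ is $p$-integrable on $\R_+$ for every $f$. The Datko--Pazy theorem \cite[Thm.~V.1.8]{EN} gives $\omega_0(\mathsf T^{cl})<0$.
\end{proof}

\end{document}
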